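\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\w}{\omega}
\newcommand{\eP}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bt}[1]{\langle #1\rangle}
\newcommand{\tw}[1]{\widetilde{#1}}

\title{Energy Limits for Collective Entrainment of\\ Neural Oscillator Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the collective rhythm that a common input of given energy can evoke in a continuum of oscillators with dispersed frequencies. The input may be periodic, aperiodic or generated by feedback, and the bounds are uniform in its duration. For initially incoherent phase models with a common smooth phase response curve (PRC), and inputs of any amplitude, the $L^2$ gain from the input to the phase distribution lies between two explicit multiples of the supremum of the Cauchy transform of the frequency density. We then prove bounds of this kind for the original state-space system. There we assume a hyperbolic attracting limit cycle, a narrow parameter distribution that disperses the frequency nondegenerately, and a small bound on the input amplitude that is independent of the width of the distribution. The constants are computed from the nominal PRC, the output waveform and the frequency density. They agree asymptotically when the PRC is sinusoidal and the first harmonic of the output is its largest, and a resonant sinusoidal burst is then optimal to leading order. As a consequence, under mean-field coupling below an explicit threshold, such an ensemble desynchronizes, whatever the shape of its PRC, from every bounded initial density supported in a fixed compact part of the basin of the cycle.
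\end{abstract}

\section{Introduction}

The rhythms recorded from neural tissue are averages over many dissimilar cells, and a stimulating electrode delivers one signal to all of them. Whether such a population oscillates as a whole is decided by a competition between the common forcing and the dispersion of natural frequencies \cite{winfree,kuramoto}. Stimulation energy is limited in practice \cite{kuncel}, so it is important to know how much collective activity a given energy can produce.

Optimal stimuli are usually derived from the phase response curve (PRC). Harada et al.\ \cite{harada} maximized the locking range of a weak periodic input. Zlotnik and Li \cite{zl12} found the periodic waveform of least energy that locks a whole interval of frequencies to a target, at a cost that is quadratic in the detunings. They also simulated Hodgkin--Huxley neurons with parameters drawn from a hypercube, and the results suggested that conclusions drawn from one nominal PRC carry over to the original equations. Later work treats subharmonic locking \cite{zl14}, global convergence \cite{kato}, feedback control of phase distributions \cite{monga}, and coupled populations \cite{snyder}. Two questions arise from \cite{zl12}. What is the energy cost of a collective rhythm if the input need not be periodic and no individual cell need be locked? Does the nominal phase model answer this question for the original system?

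Linear response theory does not settle either question. However weak a periodic input is, it eventually captures the oscillators near resonance. Moreover, a noiseless ensemble retains a record of past stimuli, which later pulses can recall as echoes \cite{ott}, so a long sequence of pulses might conceivably be far more efficient than resonance. The closest nonlinear estimates come from the stability theory of the Kuramoto model, reviewed in \cite{df}. Those of \cite{fgg,bcm} require either a nearly incoherent initial state or a coupling that is small in terms of the initial state. Dietert \cite{dietert} obtained a global energy estimate, using a cancellation that is specific to phase oscillators forced through their first harmonic.

In this paper we prove that no input improves on resonance by more than an explicit factor. For phase models with a common PRC this holds at any amplitude (Theorem \ref{thphase}). Our main result, Theorem \ref{thstate}, concerns state-space oscillators with a hyperbolic attracting cycle, whose parameters are spread over a small width $W$ in a way that disperses the frequency. For inputs below a small fixed amplitude, the optimal $L^2$ gain from the input to the population average of an output $h$ lies, to leading order, between $\Gamma_-/W$ and $\Gamma_+/W$, where
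\begin{equation}\label{gammas}
\begin{aligned}
\Gamma_-&=\|G\|\,\max_{n\ge1}|h_nZ_n|,\\
\Gamma_+&=\|G\|\,\max_{n\ge1}|h_n|\,\Bigl(\max_{n\ge1}n|Z_n|+\max_{n\ge1}\sqrt{n^2-1}\,|Z_n|\Bigr).
\end{aligned}
\end{equation}
Here $Z_n$ and $h_n$ are the Fourier coefficients of the nominal PRC and of the output along the nominal cycle, and $\|G\|$ is the supremum of the Cauchy transform of the rescaled frequency density. The two constants coincide for a sinusoidal PRC when $|h_1|$ is the largest harmonic, and for other PRCs a gap remains. The admissible amplitude does not shrink with $W$, so the upper bound covers inputs that lock the entire ensemble. It also covers feedback, and therefore yields a global desynchronization theorem for weakly coupled state-space oscillators (Corollary \ref{corcoupled}).

The proof counts the crossings of oscillators with an interaction functional of the type introduced by Glimm \cite{glimm} and Bony \cite{bony}. This functional is closely related to Dietert's energy. We control it by the entropy, through the Lebedev--Milin inequality, which removes the restriction to one harmonic. The explicit constants come from treating the natural frequency as the spectral parameter of a self-adjoint operator. Similar operators occur in the theory of internal waves \cite{cdv}, and the use of complex frequencies goes back to Arnold's complex rotation numbers \cite{buff}.

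Section \ref{secpv} describes the models. In Section \ref{seccross} we derive the crossing inequality, and in Section \ref{secens} we apply it to ensembles with a common PRC. Section \ref{secrob} treats the state-space system with uncertain parameters, using a reduction that is proved in the Appendix. Section \ref{secconc} discusses what remains open.

\section{Phase models}\label{secpv}

Let an oscillator with parameters $\alpha\in\bR^d$ and scalar input $u$ obey the $C^\infty$ system
\begin{equation}\label{sys1}
\dot x=f(x,u,\alpha),\qquad x\in\bR^m .
\end{equation}
We assume that for $u=0$ and $\alpha=\alpha^0$ there is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle. This cycle persists for $\alpha$ near $\alpha^0$ and a small constant input $b$. We denote its frequency by $\w(\alpha,b)>0$ and put $\w_0=\w(\alpha^0,0)$. With $Z$ the nominal PRC, the ensemble of \cite{zl12} is
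\begin{equation}\label{sys2}
\dot\psi=\w+Z(\psi)u(t),
\end{equation}
in which only $\w$ varies. An input is any bounded measurable function on an interval $[0,T]$, and $\|u\|$ is its $L^2$ norm. A signal produced by a feedback law is an input in this sense.

For a function $F$ on $\bT=\bR/2\pi\mathbb Z$ we write $\bt F$ for its mean, $F_n=\bt{Fe^{-in\theta}}$, and $\Pi F=F-\bt F$. Let $\cK$ be the space of $F\in L^2(\bT\times\bR)$ with $\bt F=0$ at almost every time, with inner product $(F,F_*)=\int\bt{F\overline{F_*}}\,\rd t$ and norm $\|\cdot\|$.

For functions of frequency we use the Hilbert transform and the Wiener norm,
\[
\tw a(\w)=\mathrm{p.v.}\!\int\frac{a(s)}{\w-s}\,\rd s,\qquad
\|a\|_\cA=\int|\hat a(k)|\,\rd k\quad\text{for } a(\w)=\int\hat a(k)e^{ik\w}\rd k .
\]
The Wiener norm is submultiplicative, is invariant under translation, dilation and multiplication by $e^{ik\w}$, and satisfies $\|a\|_\infty\le\|a\|_\cA\le\|a\|_{H^1}$. The Hilbert transform multiplies both the $L^2$ norm and the Wiener norm by $\pi$, and obeys Cotlar's identity \cite{grafakos}
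\begin{equation}\label{cotlar}
2\,\tw{a\tw a}=\tw a^{\,2}-\pi^2a^2 .
\end{equation}
For an integrable $g\ge0$ we set
\[
G(\zeta)=\int\frac{g(\w)}{\zeta-\w}\,\rd\w,\qquad \|G\|=\sup_{\zeta\notin\bR}|G(\zeta)| .
\]
This supremum is finite exactly when $g$ and $\tw g$ are bounded, and it then equals $\|\tw g-i\pi g\|_\infty$.

To treat (\ref{sys1}) we need a wider class than (\ref{sys2}), namely
\begin{equation}\label{sys3}
\dot\psi=\w+\Lambda^\w(\psi,t),\qquad \w\in J,
\end{equation}
where $J$ is a compact interval. The field $\Lambda$ is real and measurable in $t$. Its $C^5$ norm in $(\theta,\w)$ is at most $\lambda(t)$, where $\lambda$ is bounded and vanishes outside $[0,T]$.

The oscillators with frequency $\w$ have phase density $\rho^\w=1+p^\w$ with respect to $\rd\theta/2\pi$. It is transported by (\ref{sys3}) for all $t\in\bR$. We assume that the initial densities are jointly measurable and uniformly bounded, so that $\rho$ is bounded for all time. Their entropies are
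\[
D(\w)=\bt{\rho^\w\log\rho^\w}\big|_{t=0}.
\]
A \emph{weight} is a function $a$ supported in $J$ with $\|a\|_\cA<\infty$. The object of study is
\[
S[a](\theta,t)=\int a(\w)\,p^\w(\theta,t)\,\rd\w .
\]
If $g$ is the frequency density, then $1+S[g]$ is the phase density of the whole population. Thus $\|S[g]\|^2$ is the time integral of the sum of the squared moduli of all its order parameters.

\section{Crossings of oscillators}\label{seccross}

When two members of (\ref{sys2}) have the same phase, the input acts equally on both, and they pass each other at a speed equal to their frequency difference. The time they spend together is therefore determined by the number of their crossings. We now turn this observation into an inequality for (\ref{sys3}).

Let $q^\w=\partial_\theta^{-1}p^\w$ be the primitive with zero mean. The continuity equation reads
\begin{equation}\label{cont}
\partial_tq^\w=-\w p^\w-\Pi(\Lambda^\w\rho^\w).
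\end{equation}
Each $q^\w$ is Lipschitz in $(\theta,t)$, so for two frequencies $\w$ and $s$,
\begin{align}
\frac{\rd}{\rd t}\bt{p^\w q^s}&=\bt{p^\w\partial_tq^s}-\bt{p^s\partial_tq^\w}\notag\\
&=(\w-s)\bt{(1+\Theta^{\w s})p^\w p^s}+\bt{\Lambda^\w p^s}-\bt{\Lambda^sp^\w},\label{pair}
\end{align}
where $\Theta^{\w s}=(\Lambda^\w-\Lambda^s)/(\w-s)$. For a real weight $a$ define
\[
B(t)=\lim_{\delta\to0}\iint_{|\w-s|>\delta}\frac{a(\w)a(s)}{\w-s}\bt{p^\w q^s}\,\rd\w\,\rd s=\int\bt{ap\,\tw{aq}}\,\rd\w .
\]
The limit exists because truncated Hilbert transforms converge in $L^2$. Integrating (\ref{pair}) against the same truncated kernel, and passing to the limit, gives
\begin{equation}\label{bdot}
B(t_2)-B(t_1)=\int_{t_1}^{t_2}\Bigl(\bt{S[a]^2}+\iint a(\w)a(s)\bt{\Theta^{\w s}p^\w p^s}\,\rd\w\,\rd s-2\int a\bt{\tw{a\Lambda}\,p}\,\rd\w\Bigr)\rd t .
\end{equation}

To bound $B$ we use the first Lebedev--Milin inequality \cite[Section 5.1]{duren}. It states that $\log\bt{e^\phi}\le\sum_{n\ge1}n|\phi_n|^2$ for a real trigonometric polynomial $\phi$ of zero mean. Jensen's inequality gives $\bt{\rho\log\rho}\ge\bt{\rho\phi}-\log\bt{e^\phi}$. Choosing $\phi_n=\rho_n/|n|$ for $0<|n|\le n_0$, and letting $n_0\to\infty$, we obtain $\sum_{n\ge1}|\rho_n|^2/n\le\bt{\rho\log\rho}$. Parseval's identity in $\theta$ then yields
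\[
|B(t)|\le\pi\sum_{n\ne0}\frac1{|n|}\int a^2|p_n|^2\rd\w\le2\pi\int a^2\bt{\rho\log\rho}\,\rd\w .
\]
The entropy equals $D$ for $t\le0$. Following the density along trajectories shows that it equals $D-\int\bt{p\,\partial_\theta\Lambda}\rd t$ for $t\ge T$. Letting $t_1\to-\infty$ and $t_2\to\infty$ in (\ref{bdot}) proves the following.

\begin{lemma}\label{lemcross}
For every real weight $a$,
\begin{align*}
\|S[a]\|^2\le{}&4\pi\int a^2D\,\rd\w-2\pi\iint a^2\bt{p\,\partial_\theta\Lambda}\,\rd\w\,\rd t+2\iint a\bt{\tw{a\Lambda}\,p}\,\rd\w\,\rd t\\
&-\iiint a(\w)a(s)\bt{\Theta^{\w s}p^\w p^s}\,\rd\w\,\rd s\,\rd t .
\end{align*}
\end{lemma}

Because $p$ is bounded and $\Lambda$ vanishes outside $[0,T]$, the quantity
\[
N=\sup\{\|S[a]\|:\ a\text{ a complex weight},\ \|a\|_\cA\le1\}
\]
is finite. For weak forcing it has a bound that does not involve $T$.

\begin{lemma}\label{lemuniform}
There are $\eP_1,C>0$, depending only on $J$, such that $\sup\lambda\le\eP_1$ implies
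$N\le C\bigl(\|\lambda\|+(\int_JD\,\rd\w)^{1/2}\bigr)$.
\end{lemma}

\begin{proof}
A function $F(\theta,\w)$ on $\bT\times J$ can be extended with compact support in $\w$ and Fourier transformed. This gives
\begin{equation}\label{expand}
\int aFp\,\rd\w=\int\hat F(\theta,k)\,S[ae^{ik\w}]\,\rd k,\qquad |\hat F|\le\frac{C\|F\|_{C^2}}{1+k^2}.
\end{equation}
Let $a$ be real with $\|a\|_\cA\le1$, and expand $\partial_\theta\Lambda$ and $\Lambda$ in this way at each time. The second and third terms in Lemma \ref{lemcross} then involve the weights $a^2e^{ik\w}$ and $a\,\tw{ae^{ik\w}}$, whose Wiener norms are at most $1$ and $\pi$. By the Cauchy--Schwarz inequality both terms are at most $C\|\lambda\|N$.

The $C^4$ norm of $\Theta$ is at most $C\lambda$, so its transform in $(\w,s)$ is bounded by $C\lambda(1+k^2)^{-1}(1+l^2)^{-1}$. The last term is therefore at most $C\eP_1N^2$. Splitting a complex weight into real and imaginary parts, we find
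\[
N^2\le C\Bigl(\int_JD\,\rd\w+\|\lambda\|N+\eP_1N^2\Bigr),
\]
and it suffices to take $C\eP_1\le1/2$.
\end{proof}

\section{Collective entrainment of an ensemble of oscillators}\label{secens}

To obtain explicit constants we compare (\ref{sys3}) with a reference field $\Lambda^*(\theta,t)$, which satisfies the same hypotheses and does not depend on $\w$. On $\cK$ define
\[
H_0=-\partial_t\partial_\theta^{-1},\qquad H=H_0-\Pi\Lambda^*\Pi,\qquad U=\Pi\Lambda^*,\qquad V=\partial_\theta\Lambda^* .
\]
The Fourier multiplier $H_0$ multiplies the wave $e^{in(\theta-\Omega t)}$ by its speed $\Omega$. It is self-adjoint on its maximal domain, and so is its bounded perturbation $H$. Both commute with complex conjugation. Let $\mu_U$ and $\mu_V$ be the spectral measures of $H$ for $U$ and $V$, and put $\nu=\mu_V-\mu_U$.

\begin{lemma}\label{lemorth}
$(\vphi(H)U,V)=0$ for every bounded Borel function $\vphi$.
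\end{lemma}

\begin{proof}
It suffices to show that $P=(H-z)^{-1}U$ is orthogonal to $V$ for all nonreal $z$. Suppose first that $\Lambda^*$ is smooth with compact support. We have $P=(H_0-z)^{-1}(U+\Pi\Lambda^*P)$, and the multiplier $(H_0-z)^{-1}$ has norm at most $1/|\mathrm{Im}\,z|$ in the Sobolev space of order three. For large $|\mathrm{Im}\,z|$ the Neumann series converges in that space. Hence $P$ is $C^1$, satisfies $|P|<1/2$, and tends to zero uniformly as $|t|\to\infty$.

The function $\varrho=1+P$ solves $\partial_t\varrho+\partial_\theta((z+\Lambda^*)\varrho)=0$. With the principal logarithm,
\[
\frac{\rd}{\rd t}\bt{\varrho\log\varrho}=\bt{(z+\Lambda^*)\partial_\theta\varrho}=-\bt{PV}.
\]
Integration over $\bR$ gives $(P,V)=0$, and this extends to all nonreal $z$ by analyticity.

A general $\Lambda^*$ is the bounded almost everywhere limit of its mollifications. The resolvents then converge strongly, by the resolvent identity, and $U$ and $V$ converge in $\cK$.
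\end{proof}

We separate from $S[a]$ the remainder
\begin{equation}\label{rem}
R[a]=S[a]-\tw a(H)U+\pi a(H)V,
\end{equation}
and measure the departure from the reference field by $E[a]=\int a\,\Pi\bigl((\Lambda^\w-\Lambda^*)\rho^\w\bigr)\rd\w$.

\begin{lemma}\label{lemmod}
If $a$ is a smooth weight and $\vphi,\vphi'$ have finite Wiener norm, then
\[
\|R[\vphi a]-\vphi(H)R[a]\|\le\|\vphi'\|_\cA\,\sup_l\|E[ae^{il\w}]\| .
\]
\end{lemma}

\begin{proof}
Integrating (\ref{cont}) against $a$ shows that $S[a]$ lies in the domain of $H$, and that
\[
HS[a]=S[\w a]+U\int a\,\rd\w+E[a].
\]
Since $N<\infty$, the map $l\mapsto S[ae^{il\w}]$ is $C^1$ in $\cK$, with derivative $iS[\w ae^{il\w}]$. Duhamel's formula gives
\[
S[ae^{ik\w}]-e^{ikH}S[a]=-i\int_0^ke^{i(k-l)H}\Bigl(U\int ae^{il\w}\rd\w+E[ae^{il\w}]\Bigr)\rd l .
\]
Integrate this against $\hat\vphi(k)$. The term containing $E$ has the stated bound. The other term is a function of $H$ applied to $U$, namely
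\[
s\mapsto-\int a(\w)\frac{\vphi(s)-\vphi(\w)}{s-\w}\,\rd\w=\tw{\vphi a}(s)-\vphi(s)\tw a(s).
\]
It cancels the terms containing $U$ in $R[\vphi a]-\vphi(H)R[a]$, and the terms containing $V$ cancel each other.
\end{proof}

\begin{lemma}\label{lemcore}
Let $a$ be a real smooth weight. Suppose that
\begin{equation}\label{hyp}
\|S[a]\|^2\le-2\pi(S[a^2],V)+2(S[a\tw a],U)+\delta_1,
\end{equation}
and that $\|R[\vphi a]-\vphi(H)R[a]\|\le\delta_2$ for $\vphi=a$ and $\vphi=\tw a$. Then
\begin{equation}\label{core}
\|R[a]\|^2\le\pi^2\int a^2\rd\nu+\delta_1+2\delta_2(\pi\|V\|+\|U\|).
\end{equation}
\end{lemma}

\begin{proof}
Write $R=R[a]$, $X=\tw a(H)U$ and $Y=\pi a(H)V$, all of which are real. Lemma \ref{lemorth}, together with (\ref{rem}) and (\ref{cotlar}), gives
\begin{align*}
\|S[a]\|^2&=\|R\|^2+\|X\|^2+\|Y\|^2+2(R,X)-2(R,Y),\\
-2\pi(S[a^2],V)&\le-2(R,Y)+2\|Y\|^2+2\pi\delta_2\|V\|,\\
2(S[a\tw a],U)&\le2(R,X)+\|X\|^2-\pi^2\|a(H)U\|^2+2\delta_2\|U\| .
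\end{align*}
Substitution into (\ref{hyp}) yields (\ref{core}).
\end{proof}

When $\Lambda=\Lambda^*$, Lemmas \ref{lemcross} and \ref{lemmod} supply these hypotheses with $\delta_1=4\pi\int a^2D\,\rd\w$ and $\delta_2=0$, for any interval $J$. Choosing uniform initial densities shows that $\int a^2\rd\nu\ge0$ for every real $a\in C_c^\infty$. Therefore
\begin{equation}\label{positive}
\mu_U\le\mu_V\quad\text{for every reference field.}
\end{equation}
We can now bound the response of the ensemble (\ref{sys2}).

\begin{theorem}\label{thphase}
Let $Z$ be smooth and nonconstant, and let the frequencies in (\ref{sys2}) have probability density $g$. If $\|G\|<\infty$ and the initial phase densities are uniformly bounded, then every input, of any amplitude and duration, satisfies
\begin{equation}\label{gain1}
\|S[g]\|\le\Bigl(\bt{Z'^2}^{1/2}+\bt{Z'^2-(\Pi Z)^2}^{1/2}\Bigr)\|G\|\,\|u\|+\Bigl(4\pi\int g^2D\,\rd\w\Bigr)^{1/2}.
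\end{equation}
For uniform initial phases, the gain $\gamma=\sup_{T,u}\|S[g]\|/\|u\|$ is at least $\|G\|\max_{n\ge1}|Z_n|$. In particular, it is finite if and only if $\|G\|$ is finite. If $Z=\sin$ and $g\in C_c^\infty$, then
\[
\gamma=\tfrac12\sup_{\Omega\in\bR}\bigl(|G(\Omega+i0)|^2+|G(-\Omega+i0)|^2\bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Take $\Lambda=\Lambda^*=Zu$, and first let $g\in C_c^\infty$. By Lemma \ref{lemorth} and (\ref{positive}),
\begin{equation}\label{mainpart}
\|\tw g(H)U-\pi g(H)V\|^2=\int\tw g^{\,2}\rd\mu_U+\pi^2\int g^2\rd\mu_V\le\|G\|^2\|V\|^2 .
\end{equation}
By (\ref{core}), $\|R[g]\|^2\le\|G\|^2(\|V\|^2-\|U\|^2)+4\pi\int g^2D\,\rd\w$. These two bounds give (\ref{gain1}).

For general $g$, multiplication by a cutoff $0\le\chi\le1$ increases $\|G\|$ by at most $\|\chi'\|_\infty$, and mollification does not increase it. We thus obtain approximations in $C_c^\infty$ that converge to $g$ in $L^1$ and $L^2$. Since $p$ and $D$ are bounded, Fatou's lemma gives (\ref{gain1}).

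For the lower bound, replace $u$ by $\delta u$ and let $\delta\to0$ with $T$ fixed. The $n$th harmonic of $S[g]/\delta$ tends on $[0,T]$ to the causal convolution of $u$ with $-inZ_n\int ge^{-in\w t}\rd\w$. This bounded kernel has Laplace transform $Z_nG(iz/n)$. For $u=e^{zt}$ with $\mathrm{Re}\,z>0$, the ratio of output to input norms on $[0,T]$ tends to the modulus of that transform as $T\to\infty$. Either the real or the imaginary part of this input achieves at least the same ratio for the full linearized output. Hence $\gamma^2\ge\sum_{n\ne0}|Z_nG(iz/n)|^2$ for all such $z$, which gives both lower bounds.

Finally let $Z=\sin$. Then $\|U\|=\|V\|$, so $\nu=0$ and $R[g]=0$, and (\ref{mainpart}) becomes $\|S[g]\|^2=\int|G(\Omega+i0)|^2\rd\mu_U(\Omega)$. The reflection $\theta\mapsto-\theta$ changes the signs of $H$ and $U$. Thus $\mu_U$ is even, and its mass is $\|u\|^2/2$. This gives the matching upper bound.
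\end{proof}

\section{Robustness of the bounds to parameter uncertainty}\label{secrob}

We return to (\ref{sys1}), in which the cycle and the PRC vary with the parameters along with the frequency. Let $\alpha=\alpha^0+W\xi$, where $W>0$ and $\xi$ is random, and let $c=\nabla_\alpha\w(\alpha^0,0)$. We assume one of the following:
\begin{enumerate}
\item[(P1)] $\xi$ is uniform on $[-1,1]^d$, and at least two entries of $c$ are nonzero;
\item[(P2)] $\xi$ has a Lipschitz density on $\bR^d$ with compact support, and $c\ne0$.
\end{enumerate}
After the parameters are rescaled, (P1) is the hypercube distribution of \cite[Section 5]{zl12}. From now on $g$ is the density of $c\cdot\xi$.

For a smooth real function $h$ of the state, such as the membrane voltage, the collective signal is
\[
y(t)=\bE\,h(x(t)),
\]
where the expectation is over parameters and initial states. In the \emph{asynchronous state with bias} $b$, each oscillator lies on its cycle for the constant input $b$, with uniformly distributed phase. The signal then has a constant value $\bar y(b)$. Norms of signals are taken in $L^2[0,T]$, and $\Gamma_\pm$ are given by (\ref{gammas}).

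\begin{theorem}\label{thstate}
Assume (P1) or (P2). Fix $\eta>0$ and a compact subset $\cB$ of the basin of the nominal cycle. There is $\eP>0$ such that the following hold for $0<W\le\eP$ and $|b|\le\eP$.
\begin{enumerate}
\item[(a)] Suppose that, given $\alpha$, the initial state has a density that is supported in $\cB$ and bounded by a constant $M$. Then there is $C_0$ such that, for every $T$ and every input with $|u|\le\eP$,
\begin{equation}\label{gain2}
\|y-\bar y(b)\|\le C_0+\frac{\Gamma_++\eta}{W}\,\|u-b\| .
\end{equation}
If instead the ensemble starts in the asynchronous state with bias $b$, then (\ref{gain2}) holds with $C_0=0$.
\item[(b)] Starting from the asynchronous state with bias $0$, there are $T$ and a nonzero input $u=\delta e^{\kappa t}\cos(\Omega t+\vartheta)$, with $|u|\le\eP$, for which $\|y-\bar y(0)\|\ge(\Gamma_--\eta)\|u\|/W$.
\end{enumerate}
\end{theorem}

Dividing (\ref{gain2}) by $\sqrt T$ shows that a sustained collective rhythm of root mean square amplitude $A$ requires mean power at least $W^2A^2/(\Gamma_++\eta)^2$. The quadratic dependence on dispersion found in \cite{zl12} therefore cannot be avoided by any weak input to the original system.

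For the proof we use coordinates $(\theta,r)\in\bT\times\bR^{m-1}$ near the cycles, where $\theta$ is the asymptotic phase for the constant input $b$, and $r=0$ on the cycle. They can be chosen smooth in the state and in $(\alpha,b)$ \cite{guckenheimer,fenichel}. With $w=u-b$,
\begin{equation}\label{normal}
\dot\theta=\w(\alpha,b)+w\,\mathcal Z(\theta,r,\alpha,b,w),\qquad
\dot r=\mathcal L(\theta,r,\alpha,b)\,r+w\,\mathcal Y(\theta,r,\alpha,b,w),
\end{equation}
where $\mathcal Z(\theta,0,\alpha^0,0,0)=Z(\theta)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lemred}
There are positive constants $\eP_0,r_0,\mu,C$ such that the following hold when $|b|,|u|\le\eP_0$, for $\alpha$ in a fixed neighborhood of $\alpha^0$.
\begin{enumerate}
\item[(i)] The solutions that start on $r=0$ fill at time $t$ a graph $r=\sigma(\theta,\alpha,t)$, whose $C^5$ norm in $(\theta,\alpha)$ is at most $C\int_0^te^{-\mu(t-s)}|w(s)|\,\rd s$.
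\item[(ii)] Each solution that starts in $|r|\le r_0$ stays within $Ce^{-\mu t}$ of a solution on this graph. If the initial state of the former has density at most $M$, then the initial phase of the latter has density at most $CM$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thstate}]
No implied constant below depends on $u$, $b$, $T$, $W$ or $M$. Those in $O(\eta)$ are also independent of $\eta$. We write $o(1)$ for a quantity that tends to zero with $\eP$, for fixed $\eta$, with the same uniformity.

\medskip\noindent\emph{Step 1: Passage to phases.}
Set $u=b$ after time $T$. After a fixed time, all solutions from $\cB$ lie in $|r|\le r_0$, and their density has grown by at most a constant factor. This initial interval affects only $C_0$, so we move the origin of time to its end. On the graph of Lemma \ref{lemred} the phase obeys
\[
\dot\theta=\w(\alpha,b)+\Lambda^\alpha,\qquad \Lambda^\alpha=w\,\mathcal Z(\theta,\sigma,\alpha,b,w),
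\]
and the $C^5$ norm of $\Lambda$ in $(\theta,\alpha)$ is at most $C|w(t)|$. We take $\Lambda^*=\Lambda^{\alpha^0}$ as the reference field, so that
\begin{equation}\label{nominal}
\|\Lambda^*-wZ\|_{C^1(\bT)}\le C\eP|w(t)| .
\end{equation}

Let $h^\alpha(\theta)$ be the output along the cycle. Let $1+p^\alpha$ be the phase density of the solutions on the graph that are supplied by Lemma \ref{lemred}(ii), and let $M_1$ bound it at time $0$. Outside the support of the parameters we take the initial density to be $1$. By the lemma, $y-\bar y(b)$ differs from $\bE\bt{h^\alpha p^\alpha}$ by a signal of norm at most $C+C\|w\|$. For an asynchronous start, the first constant is absent and $M_1=1$. Put $Q=\|w\|+(\log M_1)^{1/2}$. Since $\eta$ is arbitrary, part (a) follows from
\begin{equation}\label{goal}
W\,\|\bE\bt{h^\alpha p^\alpha}\|\le\bigl(\Gamma_++O(\eta)+o(1)\bigr)Q .
\end{equation}

\medskip\noindent\emph{Step 2: Decomposition into lines.}
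Suppose that $c_i\ne0$. Consider the lines $\ell$ in $\xi$-space that are parallel to the $i$th axis and meet a fixed large ball. On each of them $\w$ is a coordinate, with uniformly bounded derivatives of $\alpha$ with respect to $\w$, over a fixed interval $J$ around $\w_0$. Each line is therefore an ensemble of the form (\ref{sys3}), and Lemma \ref{lemuniform} gives $N\le CQ$.

The rescaled frequency $(\w-\w(\alpha^0,b))/W$ tends smoothly to $c\cdot\xi$ on the ball as $\eP\to0$. For $\phi$ supported in the ball, the measure $\phi\,\rd\xi_i$ on $\ell$ thus has the form $W^{-1}a(\w)\rd\w$ with $\|a\|_\cA\le C\|\phi|_\ell\|_{H^1}$. Applying (\ref{expand}) to $h^\alpha$, we obtain
\begin{equation}\label{crude}
W\Bigl\|\int\phi(\xi)\bt{h^\alpha p^\alpha}\,\rd\xi\Bigr\|\le C[\phi]_i\,Q,\qquad [\phi]_i=\int\|\phi|_\ell\|_{H^1(\bR)}\rd\ell ,
\end{equation}
where $\rd\ell$ is Lebesgue measure in the other coordinates.

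The density $\varpi$ of $\xi$ is a sum of nonnegative functions $\varpi_i$ with $c_i\ne0$ and $[\varpi_i]_i<\infty$. Under (P2) one term suffices. Under (P1), assume $c_1c_2\ne0$ and set
\[
\varpi_i=\varpi\,\frac{d_i}{d_1+d_2},\qquad d_i=1-|\xi_i|,\qquad i=1,2 .
\]
Then $\varpi_1$ vanishes at $\xi_1=\pm1$, and its $H^1$ norm on a line is $O(d_2^{-1/2})$, which is integrable. The case of $\varpi_2$ is symmetric.

Mollify $\varpi_i$, add a small positive constant, take the square root, and multiply by a fixed cutoff. This produces $\phi_i\in C_c^\infty$ with $[\varpi_i-\phi_i^2]_i\le\eta$. By (\ref{crude}), replacing $\varpi$ by $\sum\phi_i^2$ changes the left side of (\ref{goal}) by $O(\eta)Q$.

On each line write $\phi_i^2\rd\xi_i=W^{-1}a_\ell(\w)^2\rd\w$. From now on $\int\rd\ell$ includes the sum over $i$. As functions of the rescaled frequency, the $a_\ell$ form a bounded subset of $C_c^\infty$, so
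\[
\|a_\ell\|_\cA=O(1),\qquad\|a_\ell'\|_\cA=O(1/W),\qquad\|a_\ell\|_{L^1}=O(W).
\]
The function $g_*=\int a_\ell^2\,\rd\ell$ differs from the rescaled copy of $g$ by $O(\eta)+o(1)$ in Wiener norm. Its Cauchy transform therefore satisfies $\|G_*\|\le\|G\|+O(\eta)+o(1)$.

\medskip\noindent\emph{Step 3: The remainder on a line.}
Near the support of $a_\ell$, use the rescaled frequency as the variable in (\ref{expand}). In that variable $h^\alpha$ differs from the nominal waveform $h(\theta)$ by $O(\eP)$ in $C^2$, and $\Lambda^\w-\Lambda^*$ is $O(W|w(t)|)$ in $C^3$. Replacing $h^\alpha$ by $h$ in (\ref{goal}) therefore costs $O(\eP)Q$. Treating the two parts of $\rho=p+1$ separately, we also find
\[
\sup_l\|E[a_\ell e^{il\w}]\|\le CW\eP N+CW^2\|w\|=O(W\eP)Q .
\]
By Lemma \ref{lemmod} we may take $\delta_2=O(\eP)Q$ in Lemma \ref{lemcore}.

In Lemma \ref{lemcross} with $a=a_\ell$, the entropy term is $O(W)Q^2$, and the last term is $O(\eP)Q^2$ as in the proof of Lemma \ref{lemuniform}. Replacing $\Lambda$ by $\Lambda^*$ in the two middle terms costs $O(W)Q^2$. Hence (\ref{hyp}) holds with $\delta_1=O(\eP)Q^2$. Writing $R_\ell=R[a_\ell]$, we conclude that
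\begin{equation}\label{line}
\|R_\ell\|^2\le\pi^2\int a_\ell^2\,\rd\nu+O(\eP)Q^2,\qquad \|R[a_\ell^2]-a_\ell(H)R_\ell\|=O(\eP)Q .
\end{equation}

\medskip\noindent\emph{Step 4: Summation over lines.}
Let $v(t)$ be real with $\|v\|=1$, and put $F=v\,\Pi h$. By duality it remains to bound $I=\int(S[a_\ell^2],F)\,\rd\ell$. The operator $H$ is the same for all lines, so (\ref{rem}) and (\ref{line}) give
\[
I=\bigl(\tw g_*(H)U-\pi g_*(H)V,\,F\bigr)+\int\bigl(R_\ell,\,a_\ell(H)F\bigr)\rd\ell+O(\eP)Q .
\]
Choose $n_0$ such that $\sum_{n>n_0}(|h_n|^2+n^2|Z_n|^2)\le\eta^2$. Fix a smooth $0\le\chi\le1$ that equals $1$ near $\w_0$ and is supported in $|\w-\w_0|<\w_0/(2n_0)$. For small $\eP$ we have $\chi=1$ on the support of $g_*$, and $(1-\chi^2)\tw g_*=O(W)$ uniformly.

As in (\ref{mainpart}), the first term of $I$ has modulus at most $\|G_*\|\,\|\chi(H)V\|\,\|\chi(H)F\|+o(1)Q$. By the Cauchy--Schwarz inequality and (\ref{line}), the second has modulus at most
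\[
\Bigl(\pi^2\int g_*\,\rd\nu+O(\eP)Q^2\Bigr)^{1/2}\bigl(g_*(H)F,F\bigr)^{1/2}.
\]
Since $\nu\ge0$ and $\pi g_*\le\|G_*\|\chi^2$, it follows that
\begin{equation}\label{summed}
|I|\le\|G_*\|\,\|\chi(H)F\|\Bigl(\|\chi(H)V\|+\bigl(\|\chi(H)V\|^2-\|\chi(H)U\|^2\bigr)^{1/2}\Bigr)+o(1)Q .
\end{equation}

\medskip\noindent\emph{Step 5: Separation of harmonics.}
Duhamel's formula gives $\|\chi(H)-\chi(H_0)\|\le\|\chi'\|_\cA\|\Lambda^*\|_\infty=O(\eP)$. By this and (\ref{nominal}), we may replace $H$, $U$, $V$ in (\ref{summed}) by $H_0$, $w\Pi Z$, $wZ'$ at a cost of $o(1)Q$. For a real function $k(\theta)$, Plancherel's identity gives
\[
\|\chi(H_0)(v\,\Pi k)\|^2=\sum_{n\ge1}|k_n|^2e_n(v),\qquad e_n(v)=\int\chi(|\tau|/n)^2\,|\mathcal Fv(\tau)|^2\rd\tau ,
\]
where $\mathcal F$ is the unitary Fourier transform. Each $e_n(v)$ is at most $\|v\|^2$. The functions $\chi(|\tau|/n)$ with $n\le n_0$ have disjoint supports, so also $\sum_{n\le n_0}e_n(v)\le\|v\|^2$. The same holds for $w$. Consequently
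\begin{gather*}
\|\chi(H_0)F\|\le\max|h_n|+\eta,\qquad \|\chi(H_0)wZ'\|\le(\max n|Z_n|+\eta)\|w\|,\\
\|\chi(H_0)wZ'\|^2-\|\chi(H_0)w\Pi Z\|^2\le\bigl(\max(n^2-1)|Z_n|^2+\eta^2\bigr)\|w\|^2 .
\end{gather*}
Inserting these bounds into (\ref{summed}) proves (\ref{goal}), and with it part (a).

\medskip\noindent\emph{Step 6: The lower bound.}
Linearize (\ref{normal}) about the asynchronous state with $b=0$, over a fixed interval $[0,T]$. The response of $y$ is the causal convolution of $u$ with
\[
\bE\bigl\langle(h^\alpha)'(\theta+\w(\alpha,0)t)\,Z^\alpha(\theta)\bigr\rangle+O(e^{-\mu t}).
\]
Here $Z^\alpha$ is the PRC for the parameter $\alpha$, and the last term comes from $r$. The Laplace transform of this bounded kernel is
\[
\sum_{j\ne0}\bE\,\frac{ij\,h^\alpha_j\,\overline{Z^\alpha_j}}{z-ij\w(\alpha,0)}+O(1).
\]
Fix $n\ge1$ and $\zeta$ with $\mathrm{Im}\,\zeta<0$, and take $z=in(\w_0+W\zeta)$. The terms with $j\ne n$ sum to $O(1)$, so $W$ times the transform tends to $h_n\overline{Z_n}G(\zeta)$ as $W\to0$. Choose $n$ and $\zeta$ so that this limit has modulus greater than $\Gamma_--\eta$. As in the proof of Theorem \ref{thphase}, the real or imaginary part of $\delta e^{zt}$ satisfies (b) if $T$ is large and $\delta$ is then small.
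\end{proof}

Two nonzero entries are needed in (P1). With only one, $g$ is uniform on an interval and $\|G\|=\infty$. Step 6 then shows that $W$ times the gain is unbounded as $W\to0$, provided that $h_nZ_n\ne0$ for some $n\ge1$.

The gain in (\ref{gain2}) does not depend on the initial density. We can therefore apply the small-gain argument \cite{zames} when the population is driven by its own signal.

\begin{corollary}\label{corcoupled}
In the setting of Theorem \ref{thstate}, let $h$ be bounded, let $\Gamma_+>0$, and fix $0<\beta<1$. For all sufficiently small $W$ and all $|K|\le\beta W/\Gamma_+$, there is a bias $b$ with the following property. Under the coupling $u=Ky$, from every initial distribution whose densities are uniformly bounded and supported in $\cB$, the law of $x(t)$ converges weakly to that of the asynchronous state with bias $b$, and $\int_0^\infty|y-\bar y(b)|^2\rd t<\infty$.
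\end{corollary}

\begin{proof}
Choose $\eta$ with $\beta'=\beta(\Gamma_++\eta)/\Gamma_+<1$, and take $\eP$ from Theorem \ref{thstate}. For small $W$ we have $|K|\sup|h|\le\eP$. Thus $u$ is admissible, and the intermediate value theorem gives $b\in[-\eP,\eP]$ with $b=K\bar y(b)$. Since $u-b=K(y-\bar y(b))$, inequality (\ref{gain2}) gives $\|y-\bar y(b)\|\le C_0/(1-\beta')$ for every $T$. Hence $u-b\in L^2(0,\infty)$.

Step 1 and (\ref{crude}) apply to any other smooth output without a further restriction on $\eP$. The deviation of its average from the asynchronous value is therefore square integrable. It is also Lipschitz in time, so it tends to zero.
\end{proof}

For example, suppose that $Z=-\sin\theta$ and $h=\cos\theta$ on the nominal cycle, and that $\hat g\ge0$. Then $\Gamma_-=\Gamma_+=\pi g(0)/4$. The averaged model is the Kuramoto model with coupling $K/2$, and the threshold $|K|=W/\Gamma_+$ corresponds exactly to its critical value $2W/(\pi g(0))$. Corollary \ref{corcoupled} thus extends the global stability of \cite{dietert} from that model to the original oscillators, with no loss in the leading constant.

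\section{Conclusions}\label{secconc}

We have shown that the collective response of a dispersed ensemble has a finite gain over all time, and that modulation, echoes and feedback can improve on resonance by at most an explicit factor. For weak inputs and narrow, nondegenerate parameter distributions, the bound for the original state-space system is computed from the nominal PRC. This justifies, for collective signals, the use of a common PRC proposed in \cite{zl12}.

Several questions remain. For a PRC with several harmonics we have not determined the exact gain between $\Gamma_-$ and $\Gamma_+$. Our lower bounds use bursts of small amplitude, and do not identify the best input for a prescribed large rhythm. The state-space theorem excludes noise and strong inputs, for which amplitude effects can change the optimal strategy \cite{rajabi}. Its application to a particular model, such as the Hodgkin--Huxley equations, requires hyperbolicity of the cycle and the condition on $c$, which we have not verified here.

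\appendix
\section{Reduction to a moving circle}

We prove Lemma \ref{lemred} by the standard graph transform. For $w=0$, the time-$\tau$ map of (\ref{normal}) is
\[
(\theta,r)\mapsto\bigl(\theta+\w\tau,\ L_\tau(\theta,\alpha)r+O(|r|^2)\bigr).
\]
By Floquet theory $L_\tau$ decays exponentially, uniformly in the parameters. By variation of constants, its derivatives in $(\theta,\alpha)$ acquire only polynomial factors, so $\|L_\tau\|_{C^5}\le Ce^{-\mu_0\tau}$ for some $\mu_0>0$. An input changes the map by at most $C_\tau\int|w|$ in $C^6$, where the integral is over the time step.

For small $\eP_0$, the image of a small graph $\sigma$ is thus a graph $\sigma^+$. It is obtained by composing the second component of the map with the inverse of the first. The chain rule gives, in the $C^5$ norm,
\[
\|\sigma^+\|\le C(1+\tau)^5e^{-\mu_0\tau}\|\sigma\|+C_\tau\|\sigma\|^2+C_\tau\int|w| .
\]
Choose $\tau$ so that the first coefficient is at most $1/8$, then $r_0\le1$ with $C_\tau r_0\le1/8$, and then $\eP_0$ small. The ball $\|\sigma\|\le r_0$ is invariant, and on it
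\[
\|\sigma^+\|\le\tfrac14\|\sigma\|+C\int|w| .
\]
At intermediate times the same estimate holds with a constant in place of $1/4$. Iterating from $\sigma=0$ proves (i).

For (ii), let $\sigma^r$ be the graph that starts from a constant $r$ with $|r|\le r_0$. Take points on $\sigma$ and $\sigma^r$ with equal phase, at distance $\delta$. After one step their phases differ by at most $C_\tau\eP_0\delta$. Their normal coordinates differ by at most $\delta/3$, after decreasing $r_0$ and $\eP_0$ if necessary. The graphs have bounded slope, so for small $\eP_0$ their uniform distance is at least halved at each step. Interpolation with the $C^2$ bounds shows that the phase fields on the two graphs satisfy
\[
\|\Lambda^r-\Lambda\|_{C^1(\bT)}\le Ce^{-\mu_1t},
\]
where $\mu_1>0$ does not depend on $\eP_0$.

Let $\Phi_t^r$ and $\Phi_t$ be the corresponding circle flows. Then $\Psi_t=\Phi_t^{-1}\circ\Phi_t^r$ is the flow of the field
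\[
\frac{(\Lambda^r-\Lambda)\circ\Phi_t}{\partial_\theta\Phi_t}.
\]
The quantities $(\partial_\theta\Phi_t)^{\pm1}$ and $\partial_\theta^2\Phi_t$ are $O(e^{C\eP_0t})$. This field therefore has $C^1$ norm $O(e^{-(\mu_1-C\eP_0)t})$, which is integrable for small $\eP_0$. Hence $\Psi_t$ converges in $C^1$ to a diffeomorphism $\Psi$ with $\partial_\theta\Psi\ge1/C$, and $|\Phi_t^r-\Phi_t\circ\Psi|\le Ce^{-\mu_1t/2}$.

The solution from $(\theta,r)$ is thus exponentially close to the solution from $(\Psi(\theta),0)$. For each $r$, the map $\Psi$ increases a phase density by at most the factor $C$. Integration over $r$ completes the proof. \qed

\end{document}
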